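# Frequency Doubling for Estimating Mixtures of Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Experts estimator of Chaganty and Liang learns a mixture of linear regressions without knowing the covariate distribution, but it needs linearly independent regression vectors and known noise moments. The polynomial-time algorithms that have since dispensed with linear independence need Gaussian covariates. We give a polynomial-time estimator that needs none of these assumptions. The covariates may follow any unknown sub-Gaussian law smoothed by a Gaussian of comparable scale, the noise law is unknown, and the regression vectors need only be separated. The error decays as $1/\sqrt n$. Under sub-Gaussian noise, the cost is polynomial in the number of components whenever the separation is at least a constant fraction of the noise level. We show that this threshold is optimal.

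## 1. Introduction

A mixture of linear regressions explains each response by one of $k$ linear functions, without revealing which. Its likelihood is not concave, so it is hard to fit with guarantees. Chaganty and Liang (2013) avoided the likelihood by regressing $y^2$ and $y^3$ on tensor powers of $x$ and factorizing the coefficients. Regression frees them from modelling $x$. Stopping at the third power, however, forces the regression vectors to be linearly independent, and their sample bound diverges as the vectors approach dependence.

Later work replaced independence by separation, at the price of assuming Gaussian covariates. The dependence on $k$ fell from exponential to polynomial, most recently in Cao, Qi and Wang (2027). Their algorithm recovers the vectors exactly when there is no noise. Under Gaussian noise of level $\sigma$, it learns the density and locates the vectors to within $\sigma$ times a polynomial factor.

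We go beyond these results in three ways.

1. **Unknown non-Gaussian covariates.** We recover the parameters in polynomial time, with no rank condition, for every smoothed sub-Gaussian covariate law.
2. **Optimal separation.** Separation $c\sigma$ suffices for any constant $c>0$, and separation $o(\sigma)$ does not. To our knowledge this is new even for Gaussian covariates.
3. **Unknown noise.** We need only an averaged lower bound on the characteristic function of the noise. The noise need not have a mean.

Like Spectral Experts, our estimator alternates regression with factorization. It regresses $e^{ity}$ in place of powers of $y$, and each factorization supplies the features for a regression at twice the frequency.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$ for a random $Y$. The vectors $g,g',g_1,g_2,\dots$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$. A random vector $\xi$, not necessarily centered, is *$\kappa$-sub-Gaussian* if $\mathbb E\cosh\langle v,\xi\rangle\le e^{\kappa^2\|v\|^2/2}$ for all $v$.

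For matrices $X_1,\dots,X_d$, put $X(\xi)=\sum_j\xi_jX_j$. Convolution means $(F*G)(u)=\int_0^uF(u-u')G(u')\,du'$. For a polynomial $P$, let $|P|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

## 2. Model

A sample $(x,y)$ is generated from independent $z,g,h,\zeta$ by
$$x=z+g,\qquad \Pr[h=j]=\pi_j,\qquad y=\langle\beta_h,x\rangle+\zeta .$$
Only $(x,y)$ is observed. The law of $z$ is unknown and $\kappa$-sub-Gaussian. It may be discrete and may have dependent coordinates. Giving $g$ unit variance is a choice of units. We assume $k\ge2$ and
$$\pi_h\ge\alpha,\qquad\|\beta_h\|\le L,\qquad\|\beta_h-\beta_{h'}\|\ge\Delta\quad(h\ne h').$$
In particular, $k$ may exceed $d$.

The noise has an unknown characteristic function $\varphi(t)=\mathbb Ee^{it\zeta}$. Let $\omega\in(0,1]$ satisfy
$$\int_1^2|\varphi(st)|\,ds\ge\omega\qquad\text{for all }0<t\le T:=\frac{3\sqrt{\log(8k)}}{\Delta}.\tag{1}$$
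The learner is given $k,\kappa,\alpha,L,\Delta,\omega$. We measure the size of the problem by
$$M=d+2/\alpha+LT+1/\omega .$$
Running time counts operations on real numbers. Exponentials, eigendecompositions and least squares over a ball are treated as polynomial-time primitives.

## 3. Frequency doubling algorithm

The starting point is the identity
$$\mathbb E[e^{ity}\mid x]=\varphi(t)f_t(x),\qquad f_t(\xi)=\sum_h\pi_he^{it\langle\beta_h,\xi\rangle}.\tag{2}$$
The noise enters only as a scalar. For tiny $t$ we know that $f_t\approx1$. At $t=T$ the $k$ exponentials are nearly orthogonal, so they can be separated by an eigendecomposition. We pass from one regime to the other by doubling $t$.

Let $n_0$ be the universal integer of Lemma 6, and set
$$\bar\kappa=\lceil\kappa+3\rceil,\quad q=(n_0\bar\kappa)^2,\quad r=240(q+1),\quad K=\lceil16n_0\bar\kappa\sqrt r\rceil,\quad \ell=2rK(q+3).$$
For a sufficiently large $C_0=C_0(\kappa)$, put
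$$\eta=M^{-C_0},\qquad\lambda=\eta^{1/10},\qquad\nu=\eta^{r/40}.$$
Call a function $\hat f$ *accurate at scale $t$* if $|\hat f|\le1$ and $\|(\hat f-f_t)(\sqrt2g)\|_2\le\eta$.

**Factorization.** The kernel $f_t(\xi'-\xi)$ is positive semidefinite of rank at most $k$. To exploit this, draw $m=\lceil1/\eta\rceil$ independent points $g_1,\dots,g_m$. Form matrices with zero diagonal and off-diagonal entries
$$\hat H_{aa'}=\frac{\hat f(g_{a'}-g_a)}m,\qquad(\hat H_j)_{aa'}=\frac{\hat f(g_{a'}-g_a+\eta^{1/4}e_j)-\hat f(g_{a'}-g_a)}{i\eta^{1/4}m},$$
and replace each by its Hermitian part. The columns of the whitening matrix $W$ are the orthonormal eigenvectors of $\hat H$ with eigenvalue at least $\lambda$, each divided by the square root of its eigenvalue. Set
$$X_j=W^*\hat H_jW,\qquad j=1,\dots,d.\tag{3}$$

**Features.** For small $u$, some linear combination of the entries of $e^{iuX(\xi)}$ approximates $e^{iut\langle\beta_h,\xi\rangle}$. Its error is much larger than $\eta$, so using these entries as features would compound the error from round to round. We therefore correct them.

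Let $\theta=(Z,b)$ be formal variables, where $Z$ is a matrix of the size of $X_j$ and $b$ has $d$ entries. Define the following polynomials in $\theta$:
$$U_\xi(u)=1+\operatorname{tr}\big(Z(e^{iuX(\xi)}-I)\big),\qquad D_\xi=U_\xi'-i\langle b,\xi\rangle U_\xi,$$
$$S_\xi=U_\xi+\sum_{j=1}^{r-1}(-1)^jU_\xi*D_\xi^{*j},\qquad R_\xi=(-1)^{r-1}D_\xi^{*r},\qquad P_\xi(s)=S_\xi(s/K)^K.$$
Here $D_\xi$ measures how far $U_\xi$ is from solving the differential equation of an exponential. Since $U_\xi(0)=1$, the operator $\partial_u-i\langle b,\xi\rangle$ sends $U_\xi*F$ to $F+D_\xi*F$. The sum therefore telescopes:
$$S_\xi'=i\langle b,\xi\rangle S_\xi+R_\xi,\qquad S_\xi(0)=1.\tag{4}$$
Thus the defect has been raised to the $r$-th power. The polynomials $S_\xi$ and $R_\xi$ have degree at most $2r$. Their coefficients are convolutions of boundedly many exponential sums, and can be computed in closed form.

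**Regression.** Let $N$ be the number of monomials in $\theta$ of degree at most $\ell$. We fit a linear functional $\mathcal L$ on their span, viewed as a vector in $\mathbb C^N$. For $s\in[1,2]$ the objective is
$$\mathbb E\big|\mathcal L(P_x(s))-e^{isty}\big|^2+\operatorname{Pen}(\mathcal L),\qquad\|\mathcal L\|\le\sqrt N M^\ell,\tag{5}$$
$$\operatorname{Pen}(\mathcal L)=\sum_{\xi\in\{x,g\}}\sum_{\mathfrak m}\mathbb E\int_0^{3/K}\big|\mathcal L(\mathfrak mR_\xi(u))\big|^2du ,$$
where $\mathfrak m$ ranges over monomials of degree at most $\ell-2r$. The penalty makes the fit valid at Gaussian points, which may look nothing like the observed covariates. The empirical objective averages over $\lceil(\eta\nu)^{-4}\rceil$ fresh draws of $(x,y)$, $g$ and a uniform $u$.

> **Algorithm 1.** Start with $\hat f=1$ and $t=2^{-I}T$, where $I$ is the least integer with $Lt\le\eta/2$.
>
> 1. Compute $X_1,\dots,X_d$ from $\hat f$ by (3).
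> 2. Draw $\lceil1/\eta\rceil$ uniform values $s\in[1,2]$ and minimize the empirical version of (5) for each. Keep the pair $(s,\hat{\mathcal L})$ with the largest $|\hat{\mathcal L}(1)|$.
> 3. If $t<T$, let $\hat f(\xi)$ be the projection of $\hat{\mathcal L}(P_{\xi/\sqrt2}(\sqrt8))/\hat{\mathcal L}(1)$ onto the unit disc. Double $t$ and return to step 1.
> 4. For a fresh $g$, compute the unit eigenvectors $u_1,\dots,u_k$ of $X(g)$. Set $\hat v_h=s\,(u_h^*X_ju_h)_{j\le d}$.
> 5. On fresh data, fit $e^{isTy}$ by least squares with $\sum_he^{i\langle\hat v_h,x\rangle}(a_h+c_h^\top x)$, and add $\operatorname{Im}(c_h/a_h)$ to $\hat v_h$. Repeat with the batch sizes of Section 4.4.
>
> Return $\hat\beta_h=\hat v_h/(sT)$ and $\hat\pi_h=|a_h|/\sum_{h'}|a_{h'}|$. If a step is undefined, or $W$ has more than $k$ columns, stop with an arbitrary output.

**Related work.** Low-order tensor methods need a rank condition. Those of Yi, Caramanis and Sanghavi (2016) and Sedghi, Janzamin and Anandkumar (2016) also need a Gaussian or known covariate density. List-decodable regression (Karmalkar, Klivans and Kothari, 2019) allows some non-Gaussian covariates, but has a power of $k$ in the exponent.

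For Gaussian covariates without a rank condition, the dependence on $k$ is exponential in Li and Liang (2018), subexponential in Chen, Li and Song (2020), and quasi-polynomial in Diakonikolas and Kane (2020). Diakonikolas and Kane (2025) learn the density in polynomial time at constant noise level. The closest work, Cao, Qi and Wang (2027), does so at every noise level. Its moment estimates rest on Hermite orthogonality, and hence on Gaussian covariates. Its density theorem and noiseless theorem need no separation, and our result does not subsume them.

We borrow several ideas.

- Using positivity to compress repeatedly to $k$ dimensions is due to Liu and Li (2022) and Diakonikolas and Kane (2025), who raise the order of a moment where we raise a frequency.
- Chen, Li and Song (2020) applied Fourier methods to this model.
- The matrices (3) are a matrix pencil, as in Huang and Kakade (2015), and resemble the observable operators of Hsu, Kakade and Zhang (2009).
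- The correction (4) is a truncated Neumann series, and fitting a functional on polynomials is the linearization used in moment relaxations (Lasserre, 2001).
- Lemma 8 is related to the univariate leverage bounds of Erdélyi, Musco and Musco (2020).
- Our passage between covariate laws relies on the theorem of Hua, Song and Tudose (2026) that sub-Gaussian vectors are sums of boundedly many Gaussian vectors.

## 4. Theoretical results

**Theorem 1.** *For every $\kappa$ there is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$. In the model of Section 2, $O(\log(1/\delta))$ runs of Algorithm 1, using in total at most*
$$M^{C}\,\varepsilon^{-2}\log(1/\delta)$$
*samples and operations, give estimates such that, with probability at least $1-\delta$ and after relabelling,*
$$\|\hat\beta_h-\beta_h\|\le\varepsilon\Delta,\qquad|\hat\pi_h-\pi_h|\le\varepsilon\qquad\text{for all }h.$$
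*If the noise is $\sigma$-sub-Gaussian and otherwise unknown, the cost is at most*
$$\Big(\frac{2dL}{\alpha\Delta}\Big)^{C}k^{C\sigma^2/\Delta^2}\,\varepsilon^{-2}\log(1/\delta).\tag{6}$$

No singular value of $[\beta_1|\cdots|\beta_k]$ appears in the bound. Heavy tails are also covered: for Cauchy noise of scale $\sigma$, one may take $\omega=e^{-2\sigma T}$. The exponent $C$ is very large, and we do not claim that the algorithm is practical.

The proof shows that one round turns accuracy at scale $t$ into the same accuracy at scale $2t$. From now on, $A\lesssim B$ means $A\le M^{C'}B$, where $C'$ depends on $\kappa$ but **not on $C_0$**. The same applies to $M^{O(1)}$. We choose $C_0$ last, so any fixed positive power of $\eta$ absorbs these factors. We first examine the assumptions.

### 4.1 Identifiability

Chaganty and Liang assume bounded covariates whose monomials of each degree $p\le3$ have a nonsingular second-moment matrix. That assumption and ours are incomparable. Theirs cannot support a theorem without a rank condition, as the classical switching construction of discrete tomography shows.

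Let $d\ge2$, and let $x$ be uniform on sufficiently many generic points $x_1,\dots,x_m$, so that their assumption holds. Choose $w_j\perp x_j$ with distinct subset sums. Take one mixture uniform on the sums of even subsets, and another uniform on the sums of odd subsets. Adding or removing $w_j$ does not change the response at $x_j$, so both mixtures give the same law of $(x,y)$.

The requirement $\Delta=\Omega(\sigma)$ for polynomial cost in (6) is also necessary.

**Proposition 1.** *Let $d$ be a large even integer, $k=2^{d/2}$, $\alpha=1/k$ and $L=2\Delta$. Let $x\sim\gamma$ and $\zeta\sim N(0,\sigma^2)$ with $\sigma\ge2\Delta$. Any estimator that locates all the vectors to within $\Delta/3$ with probability $2/3$, on every such instance, needs at least $\frac15k^{\frac15\log_2(\sigma/2\Delta)}$ samples.*

This is superpolynomial in $k$ whenever $\sigma/\Delta\to\infty$. The proof, in Appendix C, matches moments, as Regev and Vijayaraghavan (2017) did for Gaussian mixtures.

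### 4.2 Analysis of the regression

Fix $t\le T$ and put $v_h=t\beta_h$. Call Hermitian matrices $X_1,\dots,X_d$ of size at most $k$ *good at scale $t$* if $\|X_j\|\lesssim1$ and there are points $\theta_h=(Z_h,v_h)$, with coordinates of modulus at most $M$, such that
$$\|D_\xi(u;\theta_h)\|_{4r}\lesssim\eta^{1/40}\qquad\text{for all }h,\ \ \xi\in\{x,g\},\ \ 0\le u\le3/K.\tag{7}$$
In this subsection the matrices are fixed and good. The regression aims at $\varphi(st)\mathcal L^\star$, where $\mathcal L^\star(P)=\sum_h\pi_hP(\theta_h)$.

**Lemma 1 (fit on the covariates).** *For $\xi\in\{x,g\}$ and $s\in[0,3]$,*
$$\|\mathcal L^\star(P_\xi(s))-f_t(s\xi)\|_2\lesssim\nu.\tag{8}$$
*For fixed $s\in[1,2]$, with probability at least $1-\eta^2$, the error $\mathcal E=\hat{\mathcal L}-\varphi(st)\mathcal L^\star$ of the empirical minimizer satisfies*
$$\|\mathcal E\|\lesssim1,\qquad\|\mathcal E(P_x(s))\|_2\lesssim\nu,\qquad\operatorname{Pen}(\mathcal E)\lesssim\nu^2.\tag{9}$$

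The next lemma is the central step. It moves the error bound from the covariate law to a Gaussian law, although the density ratio between them may be exponential in $d$.

**Lemma 2 (change of covariate law).** *If $\mathcal E$ satisfies (9) for some $s\in[1,2]$, then for every $s'\in[0,\sqrt8]$,*
$$\mathbb E|\mathcal E(P_g(s'))|^{2/(q+1)}\lesssim\eta^3 .$$

**Lemma 3 (doubling).** *With probability at least $1-3\eta$, step 2 selects an $s$ with $|\varphi(st)|\ge\omega/4$, and the function defined in step 3 is accurate at scale $2t$.*

The final regression gives the parametric rate.

**Lemma 4 (refinement).** *There is $C_1=C_1(\kappa)$ with the following property. Suppose $s\in[1,2]$, $|\varphi(sT)|\ge\omega/4$ and $\max_h\|\hat v_h-sT\beta_h\|\le\rho\le1/2$. Suppose also that*
$$\rho':=M^{C_1}\big(\rho^2+(n\delta')^{-1/2}\big)\le1 .$$
*Then one pass of step 5 on $n$ samples gives, with probability at least $1-\delta'$, $\|\hat v_h-sT\beta_h\|\le\rho'$ and $|\hat\pi_h-\pi_h|\le\rho'$ for all $h$.*

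These four lemmas are proved in Appendix A.

### 4.3 Analysis of the factorization

**Lemma 5.** *Let $\hat f$ be accurate at scale $t\le T$. With probability at least $1-M^{O(1)}\lambda$, the matrices (3) are good at scale $t$. If $t=T$, then on the same event they are $k\times k$, and some unitary $O$ satisfies*
$$\|X_j-O^*\operatorname{diag}(T\beta_{1j},\dots,T\beta_{kj})O\|\lesssim\lambda\qquad\text{for all }j.$$

The proof is in Appendix B. The first assertion uses no eigenvalue gap. This matters because, at intermediate scales, some components are resolved and others are not.

### 4.4 Synthesis

*Proof of Theorem 1.* The initial $\hat f$ is accurate, since $\|f_t(\sqrt2g)-1\|_2\le\sqrt2Lt\le\eta$. By Lemmas 5 and 3, each round preserves accuracy except with conditional probability $\lesssim\lambda$. There are $O(\log(M/\eta))$ rounds, so for large $C_0$ all of them succeed with probability at least $0.99$.

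Consider step 4. With probability at least $0.98$, we have $\|g\|\le10\sqrt d$ and the numbers $T\langle\beta_h,g\rangle$ are at least $1/(100k^2)$ apart. By Lemma 5 and the Davis–Kahan theorem, $u_h$ is then within $M^{O(1)}\lambda$ of $O^*e_h$, up to phase and relabelling. Hence $\|\hat v_h-sT\beta_h\|\lesssim\lambda$. For large $C_0$, this error is at most $\rho_0:=M^{-C_1}/4$.

Run step 5 for $J=\lceil\log_2(3/\varepsilon)\rceil$ passes, where pass $j$ uses $n_j$ samples and
$$\rho_j=2^{-j}\rho_0,\qquad\delta_j=2^{j-J}/100,\qquad n_j=\lceil4M^{2C_1}/(\rho_j^2\delta_j)\rceil .$$
By Lemma 4, pass $j$ reduces the error from $\rho_{j-1}$ to $\rho_j$, except with probability $\delta_j$. We have $\sum_j\delta_j\le0.02$ and $\sum_jn_j\lesssim\sum_j2^{J+j}\lesssim\varepsilon^{-2}$. Since $sT\ge1/\Delta$, one run achieves accuracy $\varepsilon/3$ with probability at least $0.9$.

Each $\hat f$ is evaluated from the latest $X_j$ and $\hat{\mathcal L}$ alone, and $N\lesssim1$. So steps 1–4 cost a fixed power of $M$, and step 5 costs $M^{O(1)}$ per sample.

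To amplify the success probability, compare two outputs by the minimum over relabellings of $\max_h\max\{\|\hat\beta_h-\hat\beta_h'\|/\Delta,|\hat\pi_h-\hat\pi_h'|\}$. This distance obeys the triangle inequality and is computed by bipartite matching. Make $O(\log(1/\delta))$ runs, and return an output within $2\varepsilon/3$ of more than half of them. By Hoeffding's inequality, with probability $1-\delta$ most runs have error at most $\varepsilon/3$. In that case such an output exists and has error at most $\varepsilon$.

Finally, (6) follows from Lemma 9. ∎

## 5. Conclusion

Regression followed by factorization learns a mixture of linear regressions in polynomial time without linear independence, Gaussian covariates or a known noise law. For Gaussian noise, it works down to the separation at which polynomially many samples cease to suffice. Two questions remain open: whether the exponent can be made small, and whether Gaussian smoothing can be replaced by a weaker regularity condition.

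## References

- Cao, Y., Qi, H., Wang, H. (2027). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
- Chaganty, A. T., Liang, P. (2013). Spectral experts for estimating mixtures of linear regressions. ICML.
- Chen, S., Li, J., Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC.
- Diakonikolas, I., Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. FOCS.
- Diakonikolas, I., Kane, D. M. (2025). Implicit high-order moment tensor estimation and learning latent variable models. FOCS.
- Erdélyi, T., Musco, C., Musco, C. (2020). Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340.
- Hsu, D., Kakade, S. M., Zhang, T. (2009). A spectral algorithm for learning hidden Markov models. COLT.
- Hua, D. M., Song, A., Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.
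- Huang, Q., Kakade, S. M. (2015). Super-resolution off the grid. NIPS.
- Karmalkar, S., Klivans, A., Kothari, P. (2019). List-decodable linear regression. NeurIPS.
- Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11.
- Li, Y., Liang, Y. (2018). Learning mixtures of linear regressions with nearly optimal complexity. COLT.
- Liu, A., Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. STOC.
- Nelson, E. (1973). The free Markoff field. J. Funct. Anal. 12.
- Regev, O., Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. FOCS.
- Sedghi, H., Janzamin, M., Anandkumar, A. (2016). Provable tensor methods for learning mixtures of generalized linear models. AISTATS.
- Yi, X., Caramanis, C., Sanghavi, S. (2016). Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. Preprint.

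## A. Proofs: Regression

Since $e^{iuX(\xi)}$ is unitary, $|U_\xi(u)|_1\lesssim1$ and $|D_\xi(u)|_1\lesssim\|\xi\|$. For times in $[0,3]$, it follows that
$$|S_\xi|_1,\ |R_\xi|_1,\ |P_\xi|_1\lesssim(1+\|\xi\|)^\ell.\tag{10}$$
Both $x$ and $g$ are $\bar\kappa$-sub-Gaussian. So for $\xi\in\{x,g\}$, any moment of these norms of order depending only on $\kappa$ is $\lesssim1$. By Hölder's inequality, the same holds for products of boundedly many of them, under any dependence.

**Proof of Lemma 1.** Apply Minkowski's and Hölder's inequalities to the $r$-fold convolution. By (7),
$$\|R_\xi(u;\theta_h)\|_4\lesssim\eta^{r/40}=\nu\qquad(u\le3/K).$$
Solving (4) gives
$$S_\xi(u;\theta_h)-e^{iu\langle v_h,\xi\rangle}=\int_0^ue^{i(u-u')\langle v_h,\xi\rangle}R_\xi(u';\theta_h)\,du',$$
whose $L^4$ norm is $\lesssim\nu$. For $|w'|=1$ we have $|w^K-w'^K|\le K\max(1,|w|)^{K-1}|w-w'|$. Together with (10) and Hölder's inequality, this proves (8). Every monomial is at most $M^\ell$ in modulus at $\theta_h$. Hence $\varphi(st)\mathcal L^\star$ is feasible in (5), and $\operatorname{Pen}(\mathcal L^\star)\lesssim\nu^2$.

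By (2), the population objective equals a constant plus
$$\|\mathcal L(P_x(s))-\varphi(st)f_t(sx)\|_2^2+\operatorname{Pen}(\mathcal L),\tag{11}$$
and (11) is $\lesssim\nu^2$ at $\varphi(st)\mathcal L^\star$.

The objective is a quadratic polynomial in $2N\lesssim1$ real variables. By (10), the one-sample estimate of each coefficient has variance $\lesssim1$. So the largest gap between the empirical and population objectives on the feasible ball has expectation $\lesssim\eta^2\nu^2$. By Markov's inequality, the gap is $\lesssim\nu^2$ with probability $1-\eta^2$. Then (11) is $\lesssim\nu^2$ at $\hat{\mathcal L}$ as well. Since $\sqrt{\operatorname{Pen}}$ is a seminorm, the triangle inequality gives (9). ∎

**Proof of Lemma 2.** We split the covariate into independent summands, and then couple those summands differently so that they add up to the target.

*Step 1: sums become products.* Suppose $s_0\xi_0=\sum_{j=1}^{q+2}s_j\xi_j$ almost surely, with constants $s_j\in[0,3]$. Suppose each $\xi_j$ has law at most twice that of $x$ or at most $2\gamma$. We claim that, whatever the dependence among the $\xi_j$,
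$$\mathbb E\Big|\mathcal E\big(P_{\xi_0}(s_0)\big)-\mathcal E\Big(\prod_{j\ge1}P_{\xi_j}(s_j)\Big)\Big|\lesssim\nu.\tag{12}$$

By (4), $P_\xi(0)=1$ and
$$P_\xi'(s)=i\langle b,\xi\rangle P_\xi(s)+S_\xi(s/K)^{K-1}R_\xi(s/K).$$
Differentiate $P_{\xi_0}(\tau s_0)\prod_{j\ge1}P_{\xi_j}((1-\tau)s_j)$ in $\tau\in[0,1]$. The terms containing $i\langle b,\xi_j\rangle$ cancel, by the linear relation. What remains is $\sum_{j\ge0}s_jB_jR_{\xi_j}(u_j)$, where $u_0=\tau s_0/K$ and $u_j=(1-\tau)s_j/K$ for $j\ge1$.

Each polynomial $B_j$ has degree at most $\ell-2r$, and $\mathbb E|B_j|_1^2\lesssim1$ by (10). Moreover,
$$|\mathcal E(B_jR_{\xi_j}(u_j))|\le|B_j|_1\max_{\mathfrak m}|\mathcal E(\mathfrak mR_{\xi_j}(u_j))| .$$
Integrate in $\tau$, using $s_j\,d\tau=K\,|du_j|$, and apply Cauchy–Schwarz. The left side of (12) is then $\lesssim\sqrt{\operatorname{Pen}(\mathcal E)}\lesssim\nu$.

*Step 2: independent summands.* Define
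$$F\big((z,g'),g_1,\dots,g_q\big)=\mathcal E\Big(P_{z+g'}(s)\,P_{-g'}(s)\prod_{j=1}^qP_{g_j}(s/\sqrt q)\Big).$$
Take $z,g',g_1,\dots,g_q$ independent. All norms of $F$ refer to this product law. The vector
$$(z+g')+(-g')+q^{-1/2}\sum_jg_j$$
has the law of $x$. So (12) and (9) give $\|F\|_1\lesssim\nu$. Also $\|F\|_3\lesssim1$, by (10) and $\|\mathcal E\|\lesssim1$. Therefore
$$\|F\|_2\le\|F\|_1^{1/4}\|F\|_3^{3/4}\lesssim\nu^{1/4}.$$

*Step 3: coupled summands.* Take $g$ independent of $(z,g')$. The vector $(s'g/s-z)/\bar\kappa$ is 1-sub-Gaussian. By Lemma 6, it is a sum of $n_0$ vectors with laws at most $2\gamma$. Repeat each of them $n_0\bar\kappa^2$ times. This gives $G_1,\dots,G_q$, with laws at most $2\gamma$, such that $\sum_jG_j=\sqrt q\,(s'g/s-z)$. Equivalently,
$$s'g=s(z+g')+s(-g')+\frac s{\sqrt q}\sum_jG_j .$$
Put $\tilde F=F((z,g'),G_1,\dots,G_q)$. By (12), $\mathbb E|\mathcal E(P_g(s'))-\tilde F|\lesssim\nu$.

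Expanding in monomials shows that $F$ lies in a tensor product of $q+1$ function spaces, one for each argument, each of dimension at most $N$. Let $\vartheta=2/(q+1)$. Lemma 7 and Hölder's inequality give
$$\mathbb E|\tilde F|^\vartheta\le\|F\|_2^\vartheta\;\mathbb E\Big[\Lambda_0(z,g')^\vartheta\prod_{j=1}^q\Lambda_j(G_j)^\vartheta\Big]\le2N\|F\|_2^\vartheta\lesssim\nu^{\vartheta/4}=\eta^3 .$$
The lemma follows, since $w\mapsto w^\vartheta$ is concave and subadditive, and $\nu^\vartheta\le\eta^3$. ∎

**Proof of Lemma 3.** By (1), a uniform $s$ has $|\varphi(st)|\ge\omega/2$ with probability at least $\omega/2$. So some drawn value has this property, except with probability $e^{-\omega/(2\eta)}\le\eta$. All the regressions satisfy (9), except with probability $2\eta$. Assume both events.

Lemma 2 with $s'=0$ gives $|\mathcal E(1)|^\vartheta\lesssim\eta^3$. Hence $|\hat{\mathcal L}(1)-\varphi(st)|\le\omega/8$ for every drawn $s$. The selected pair therefore has $|\hat{\mathcal L}(1)|\ge3\omega/8$ and $|\varphi(st)|\ge\omega/4$.

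Write $P=P_g(\sqrt8)$ and $f=f_t(\sqrt8g)=f_{2t}(\sqrt2g)$. Then
$$\frac{\hat{\mathcal L}(P)}{\hat{\mathcal L}(1)}-f=\frac{\mathcal E(P)+\varphi(st)(\mathcal L^\star(P)-f)-\mathcal E(1)f}{\hat{\mathcal L}(1)}.$$
By Lemma 2 and (8), the $\vartheta$-th absolute moment of this error is $\lesssim\eta^3$. Projection onto the unit disc does not increase the error, and makes it at most 2. Since $w^2\le4w^\vartheta$ on $[0,2]$, the mean squared error is $\lesssim\eta^3$. For large $C_0$ it is at most $\eta^2$. ∎

**Proof of Lemma 4.** We first bound the Gram matrix of the features from below. For $h\ne h'$, the difference $w=\hat v_h-\hat v_{h'}$ has $\|w\|\ge T\Delta-1\ge2\sqrt{\log(8k)}$. Hence
$$\Big\|\mathbb E\,e^{i\langle w,g\rangle}\binom1g\binom1g^{\!\top}\Big\|\le(2+\|w\|^2)e^{-\|w\|^2/2}\le4e^{-\|w\|^2/4}\le\frac1{2k}.$$
For $w=0$ this matrix is the identity. Conditioning on $z$, and then using $\mathbb Ezz^\top\preceq\kappa^2I$, we get
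$$\mathbb E\Big|\sum_he^{i\langle\hat v_h,x\rangle}(a_h+c_h^\top x)\Big|^2\ge\frac12\sum_h\big(\mathbb E|a_h+c_h^\top z|^2+\|c_h\|^2\big)\ge\frac{\sum_h(|a_h|^2+\|c_h\|^2)}{4+4\kappa^2}.$$

Put $a_h^\star=\varphi(sT)\pi_h$ and $c_h^\star=ia_h^\star(sT\beta_h-\hat v_h)$. By Taylor's theorem, these coefficients approximate $\mathbb E[e^{isTy}\mid x]$ with $L^2$ error $\lesssim\rho^2$. By the Gram bound, the population least-squares coefficients differ from them by $\lesssim\rho^2$.

The one-sample entries of the normal equations have variance $\lesssim1$. So with probability $1-\delta'$, the empirical equations are off by $\lesssim(n\delta')^{-1/2}$ in norm. For large $C_1$, the condition $\rho'\le1$ keeps the empirical Gram matrix above half the lower bound just proved. The fitted coefficients thus have error $\lesssim\rho^2+(n\delta')^{-1/2}$.

Finally, $|a_h^\star|\ge\alpha\omega/4$, and for large $C_1$ the coefficient error is at most half of this. The ratios defining the update and $\hat\pi_h$ therefore lose only another factor $M^{O(1)}$. ∎

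## B. Proofs: Factorization

**Proof of Lemma 5.** Put $v_h=t\beta_h$ and
$$A_j=\operatorname{diag}(v_{1j},\dots,v_{kj}),\quad\psi=(\sqrt{\pi_h})_h,\quad\Phi(\xi)=e^{iA(\xi)}\psi,\quad\Gamma=\mathbb E\,\Phi(g)\Phi(g)^*.$$
Let $V=m^{-1/2}[\Phi(g_1)|\cdots|\Phi(g_m)]$. The matrices $H=V^*V$ and $H_j=V^*A_jV$ have entries $f_t(g_{a'}-g_a)/m$ and $-i\partial_jf_t(g_{a'}-g_a)/m$. The matrix $H$ is positive semidefinite, with trace 1 and rank at most $k$.

*Step 1: estimation.* Shifting $N(0,2I)$ by a vector of norm at most 1 gives a likelihood ratio of $L^2$ norm at most $e^{1/4}$. Since $|\hat f-f_t|\le2$, Cauchy–Schwarz gives
$$\mathbb E|(\hat f-f_t)(\sqrt2g+\eta^{1/4}e_j)|^2\le3\eta .$$
Also $|\partial_j^2f_t|\le M^2$. So the difference quotients in $\hat H_j$ have mean squared error $\lesssim\eta^{1/2}$.

The omitted diagonals contribute $\lesssim1/m$ to the squared Frobenius errors, and $\mathbb E\|VV^*-\Gamma\|_F^2\le1/m$. Taking Hermitian parts does not increase the errors. By Markov's inequality, except with probability $\lesssim\eta^{1/2}/\lambda^4=\lambda$,
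$$\|\hat H-H\|,\quad\max_j\|\hat H_j-H_j\|,\quad\|VV^*-\Gamma\|\ \le\ \lambda^2 .$$
Assume these bounds from now on.

*Step 2: whitening.* By Weyl's inequality, $W$ has between 1 and $k$ columns. Also $\|W\|^2\le1/\lambda$ and $W^*\hat HW=I$. So $Q=VW$ satisfies
$$\|Q^*Q-I\|\le\lambda,\qquad\|X_j-Q^*A_jQ\|\le\lambda.\tag{13}$$
In particular, $\|Q\|^2\le2$ and $\|X_j\|\lesssim1$.

Let $\Pi=I-QQ^*$, so that $\|\Pi\|\le1$. By construction, $\|\hat H-\hat HWW^*\hat H\|\le\lambda$. Replacing $\hat H$ by $H$ changes this matrix by at most $\lambda^2+3\lambda$. Therefore
$$\|V^*\Pi V\|=\|H-HWW^*H\|\le5\lambda .$$
The matrix $\Pi^2-\Pi=Q(Q^*Q-I)Q^*$ has norm at most $2\lambda$, so $\|\Pi V\|^2\le7\lambda$. It follows that
$$\|\Pi\Gamma\Pi\|\le8\lambda,\qquad\|\Pi\Phi(g)\|_2\le\sqrt{8k\lambda}.\tag{14}$$

For $\xi\in\{x,g\}$ and $0\le u\le4/K$, the vector $u\xi$ is $1/(n_0\sqrt{16r})$-sub-Gaussian. Lemma 8 now gives
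$$\|\Pi\Phi(u\xi)\|_{16r}\lesssim\eta^{1/20}.\tag{15}$$

*Step 3: the defect.* The vector $w(u)=Q^*\Phi(u\xi)$ satisfies
$$w'=iX(\xi)w+i\big(Q^*A(\xi)Q-X(\xi)\big)w+iQ^*A(\xi)\Pi\Phi(u\xi).$$
By (13), (15) and Hölder's inequality, the last two terms have $L^{8r}$ norm $\lesssim\eta^{1/20}$. Since $e^{iuX(\xi)}$ is unitary, variation of constants gives the same bound for $w(u)-e^{iuX(\xi)}Q^*\psi$. Using $\Phi(u\xi)=Qw(u)+\Pi\Phi(u\xi)$, we obtain
$$\|\Phi(u\xi)-Qe^{iuX(\xi)}Q^*\psi\|_{8r}\lesssim\eta^{1/20}\qquad(u\le4/K).$$

Set $Z_h=\pi_h^{-1/2}Q^*\psi\,e_h^\top Q$, whose norm is at most $2/\sqrt\alpha\le M$. Coordinate $h$ of the last bound shows that
$$Y(u):=\operatorname{tr}(Z_he^{iuX(\xi)})-e^{iu\langle v_h,\xi\rangle}\quad\text{has}\quad\|Y(u)\|_{8r}\lesssim\eta^{1/20}.$$
Also $|Y''|\lesssim\|\xi\|^2$ everywhere. Compare $Y'$ with its forward difference quotient of step $\eta^{1/40}\le1/K$. This gives $\|Y'(u)\|_{8r}\lesssim\eta^{1/40}$ for $u\le3/K$.

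Since $U_\xi(u;\theta_h)=e^{iu\langle v_h,\xi\rangle}+Y(u)-Y(0)$, we have
$$D_\xi(u;\theta_h)=Y'(u)-i\langle v_h,\xi\rangle\big(Y(u)-Y(0)\big).$$
Hölder's inequality now yields (7).

*Step 4: the last scale.* We have $\Gamma_{hh'}=\sqrt{\pi_h\pi_{h'}}\,e^{-\|v_h-v_{h'}\|^2/2}$. At $t=T$, the exponential is at most $1/(2k)$ for $h\ne h'$, so $\Gamma\succeq(\alpha/2)I$. By (14), $\|\Pi\|^2\le16\lambda/\alpha<1$, which forces $Q$ to be $k\times k$. By (13), its unitary polar factor $O$ satisfies $\|Q-O\|\le\lambda$. Thus $\|X_j-O^*A_jO\|\lesssim\lambda$. ∎

## C. Basic lemmas

**Lemma 6 (Hua, Song and Tudose).** *There is a universal integer $n_0$ with the following property. Any 1-sub-Gaussian vector $\xi$ can be written as $G_1+\dots+G_{n_0}$, where the $G_j$ may be dependent and each has law at most $2\gamma$. This can be done while preserving the joint law of $\xi$ with any other given random vectors.*

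*Proof.* Corollary 1.2 of Hua, Song and Tudose (2026), with the sentence following it, states the following. A centered random vector whose unit projections all have two-sided tails at most $2e^{-a^2/2}$ is, in law, a sum of a universal number of standard Gaussian vectors.

Apply this to $\xi$ multiplied by an independent uniform sign. Glue the resulting coupling to the given variables, and condition on the sign being positive. This preserves the law of the given variables and at most doubles the law of each summand. ∎

**Lemma 7 (decoupling).** *For finitely many $j$, let $\mathcal V_j$ be a space of dimension at most $N$ of functions that are square-integrable for a probability measure $\mu_j$. There are functions $\Lambda_j\ge0$ with $\int\Lambda_j^2\,d\mu_j\le N$ such that every $F\in\bigotimes_j\mathcal V_j$ satisfies*
$$|F(w)|\le\|F\|_{L^2(\otimes_j\mu_j)}\prod_j\Lambda_j(w_j),$$
*provided each $w_j$ avoids a fixed $\mu_j$-null set.*

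*Proof.* Choose a basis of $\mathcal V_j$ consisting of orthonormal functions and functions that vanish almost everywhere. Let $\Lambda_j^2$ be the sum of the squared moduli of the former. Expand $F$ in the product basis and apply Cauchy–Schwarz. ∎

**Lemma 8 (sparse exponential sums).** *Let $F(\xi)=\sum_{h\le k}c_he^{i\langle v_h,\xi\rangle}$, with vector coefficients $c_h$. If $p\ge1$ and $\xi$ is $1/(n_0\sqrt p)$-sub-Gaussian, then $\|F(\xi)\|_p\le2k^{n_0}\|F(g)\|_2$.*

*Proof.* Apply Lemma 7 to each coordinate of $F((w_1+\dots+w_{2n_0})/\sqrt{2n_0})$, with every $\mu_j=\gamma$. This gives one function $\Lambda$, with $\int\Lambda^2d\gamma\le k$, such that
$$\Big\|F\Big(\sum_jw_j/\sqrt{2n_0}\Big)\Big\|\le\|F(g)\|_2\prod_j\Lambda(w_j).$$

By Lemma 6, write $n_0\sqrt p\,\xi=\sum_{j\le n_0}G_j$. Put $\rho=(2n_0p)^{-1/2}$. As the $2n_0$ arguments, take $\rho G_j\pm\sqrt{1-\rho^2}\,g_j$ with fresh independent $g_j$. Their sum divided by $\sqrt{2n_0}$ is $\xi$. Take square roots, average over the $g_j$, and apply Cauchy–Schwarz to each pair:
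$$\|F(\xi)\|^{1/2}\le\|F(g)\|_2^{1/2}\prod_{j\le n_0}(\mathcal T\Lambda)(G_j),\qquad(\mathcal T\Lambda)(w)=\mathbb E\Lambda\big(\rho w+\sqrt{1-\rho^2}\,g\big).$$

Gaussian hypercontractivity (Nelson, 1973) states that $\|\mathcal T\Lambda\|_{L^{p'}(\gamma)}\le\|\Lambda\|_{L^2(\gamma)}$ for $2\le p'\le1+\rho^{-2}$. Using it with $p'=2n_0p$, Hölder's inequality gives $\mathbb E\|F(\xi)\|^p\le2k^{n_0p}\|F(g)\|_2^p$. ∎

**Lemma 9 (sub-Gaussian noise).** *If $\zeta$ is $\sigma$-sub-Gaussian, then (1) holds with $\omega=e^{-C(1+\sigma^2T^2)}$ for a universal $C$.*

*Proof.* The function $\varphi$ is entire, with $|\varphi(w)|\le2e^{\sigma^2|w|^2/2}$. Let $\mu=\max_{[t,2t]}|\varphi|$. In the domain $\{|w|<3t\}\setminus[t,2t]$, the harmonic measure of the slit, seen from 0, is a universal constant $c\in(0,1)$. The two-constants theorem gives
$$1=|\varphi(0)|\le\mu^c\big(2e^{9\sigma^2t^2/2}\big)^{1-c},$$
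so $\mu\ge e^{-O(1+\sigma^2t^2)}$. On the real line $\varphi$ is $\sigma$-Lipschitz. Hence $|\varphi(st)|\ge\mu/2$ on a subinterval of $[1,2]$ of length at least $\min\{1/2,\mu/(2\sigma t)\}$. Integrating over this subinterval proves the claim. ∎

**Proof of Proposition 1.** At most $2^{0.47d}$ binary words have weight at most $d/10$. By a union bound, for large $d$ there is a linear code of dimension $d/2$ such that neither it nor its dual contains a nonzero word of such weight. The same count shows that some coset lies at Hamming distance more than $d/10$ from the code.

Map the code and the coset into $\{\pm L/\sqrt d\}^d$. This gives two sets of $k$ vectors of norm $L$, with all $2k$ vectors at mutual distance at least $L/2=\Delta$. Take the uniform mixture on each set. By the condition on the dual, any $\lfloor d/10\rfloor$ coordinates are independent and uniform under both. Their moment tensors $M_p=\sum_h\pi_h\beta_h^{\otimes p}$ and $M_p'$ therefore agree for $p\le d/10$.

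Let $\mathbb Q=\gamma\otimes N(0,L^2+\sigma^2)$. By Mehler's formula, the densities relative to $\mathbb Q$ of the components $\beta$ and $\beta'$ have inner product $\sum_{p\ge0}(\langle\beta,\beta'\rangle/(L^2+\sigma^2))^p$ in $L^2(\mathbb Q)$. Since $\sigma\ge L$, the squared $L^2(\mathbb Q)$ distance between the two mixture densities is
$$\sum_{p>d/10}\frac{\|M_p-M_p'\|_F^2}{(L^2+\sigma^2)^p}\le4\sum_{p>d/10}\Big(\frac{L^2}{L^2+\sigma^2}\Big)^p\le8(L/\sigma)^{d/5}.$$
Their total variation distance is thus at most $\sqrt2(L/\sigma)^{d/10}$.

An estimator as in the proposition distinguishes the two mixtures with probability $2/3$. Its sample size therefore satisfies $n\sqrt2(L/\sigma)^{d/10}\ge1/3$. Substituting $d=2\log_2k$ and $L=2\Delta$ gives the bound. ∎
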